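\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\w}{\omega}

\title{\bf Optimizing Institutional Objectives over Stable Matchings:\\ A Short Proof by Deferred Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matching market with strict preferences, let every institution attach an arbitrary cost to the set of students it receives. Cs\'aji and Sun showed that, on stable matchings, the total cost can be replaced by edge weights. A cheapest stable matching is then found by one minimum-weight stable matching computation. Their proof draws on the Comparability Theorem, the Rural Hospitals Theorem, and a theorem on Deferred Acceptance with forbidden edges.

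We prove this reduction directly from the definition of stability. Run institution-proposing Deferred Acceptance, but let one institution ignore its capacity and make its offers one at a time. A short counting argument shows that this run visits every set of students that the institution receives in a stable matching. With the same classical minimum-weight subroutine, we recover the theorem of Cs\'aji and Sun and its running time. The argument also covers many-to-many markets with costs on both sides.
\end{abstract}

\section{Introduction}

Centralized admissions systems commonly insist on stability in the sense of \citet{GS62}. A market may have exponentially many stable matchings, and institutions need not be indifferent among them. A school may want a balanced intake, or it may want to admit siblings together. Such goals concern the admitted set as a whole and are usually not sums over individual students.

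\citet{CS26} proved that this non-additivity is harmless when preferences are strict. Give each institution $i$ an arbitrary set function $g_i$. Their main theorem constructs edge weights whose minimum-weight stable matchings are exactly the stable matchings minimizing $\sum_i g_i(M(i))$. It finds such a matching in time $O(n^2(n\log^2n+T_g))$, where $n$ is the number of agents and $T_g$ is the time to evaluate a cost on a \emph{stable set}, that is, on a set that the institution receives in some stable matching.

Most of their proof concerns the stable sets. The Comparability Theorem shows that a stable set is determined by its worst student. The sets are then listed by starting at the institution-pessimal stable matching, repeatedly forbidding the worst student's edge, and repairing the matching. A theorem on forbidden edges, the Rural Hospitals Theorem and an induction show that no set is missed. This leads to our question: \textbf{can the stable sets be found without any structure theory of stable matchings?}

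\subsection{Our contributions}

We show that they can. Fix an institution $i$ and let it make offers down its entire list, ignoring its capacity. After each offer, the other institutions fill their vacancies by Deferred Acceptance (DA). The proof rests on one observation.
\begin{quote}
\emph{If a stable matching gives $i$ a set whose worst student is $t$-th on its list, then this is the set that $i$ holds once the market has settled after its $t$-th offer.}
\end{quote}
This both shows that the worst student determines the set and computes the set. Its proof takes three short paragraphs (Lemma~\ref{lem:key}). No edge is forbidden, and the run has no failure cases.

The remaining two steps, a triangular recursion for the weights and a call to a minimum-weight stable matching algorithm, are those of \citet{CS26}. As in their paper, the term $n^3\log^2 n$ is the cited running time of that algorithm. Table~\ref{tab:comparison} compares the ingredients.

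We add two complements, neither of which is needed for the main theorem. Our proof works unchanged when students have capacities, which gives the two-sided theorem of \citet{CS26}. The same runs of DA also reduce the problem directly to a minimum cut. Thus, at the price of a larger polynomial running time, no result on stable matchings has to be cited at all.

\begin{table}[t]
\centering\small
\caption{Results used to handle non-additive costs, before the final call to a minimum-cut or minimum-weight stable matching algorithm.}
\label{tab:comparison}
\begin{tabular}{lp{9.4cm}}
\toprule
\textbf{Proof} & \textbf{Ingredients}\\
\midrule
\citet{CMS08} & The rotation poset of a many-to-one market and the correspondence between its closed sets and stable matchings\\[2pt]
\citet{CS26} & Comparability Theorem; Rural Hospitals Theorem; DA with forbidden edges; student-optimal implies institution-pessimal\\[2pt]
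\textbf{This paper} & Lemmas~\ref{lem:gs} and~\ref{lem:key}, proved here from the definition of stability\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Paper Structure}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:alg} and~\ref{sec:correct} contain the algorithm and the proof of the main theorem. The two complements follow in Sections~\ref{sec:two} and~\ref{sec:cut}.

\section{Related Work}\label{sec:related}

Additive optimization over stable matchings goes back to \citet{ILG87}, who reduced it to a minimum cut over the rotation poset. \citet{EMMM12} treat many-to-many markets. \citet{FFK24} give a cut model for one-to-one markets that uses the lattice of stable matchings and avoids rotations. Our network in Section~\ref{sec:cut} follows the pattern of theirs.

For non-additive objectives, the closest work is \citet{CS26}, to whom the theorem proved here is due. Earlier, \citet{CMS08} used rotations in the hospitals/residents setting to optimize sums of scores, each depending on the partners of one participant. \citet{FFH25} characterize the objectives that can be represented by cuts over rotations or by edge weights. \citet{SY26} minimize utility gaps, using the fact that the rotations involving one agent form a chain. The comparability of an institution's stable sets is due to \citet{RS89}.

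Our proof reuses several classical ideas. \citet{KMP90} list the stable partners of one agent by prolonging DA. There the agent receives proposals and keeps rejecting them, whereas here she keeps making them. The reaction of the market to an extra offer is a vacancy chain, as studied by \citet{BRR97}. Describing matchings by cutoffs is standard \citep{AL16}. Finally, the proof of Lemma~\ref{lem:key} combines the optimality argument of \citet{GS62} with the counting behind the Rural Hospitals Theorem \citep{GaSo85,Roth86}. Indeed, the lemma can be read as an instance of that theorem, in the market where the list of $i$ is truncated and its capacity is removed. Our contribution is to observe that this one device replaces all the structure theory in the reduction.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Matching Model and Institutional Objectives}

A market is a bipartite graph $(S\cup I,E)$ of students and institutions, with no isolated vertices. Put $n=|S\cup I|$. Each agent $a$ has an integer capacity $q_a\ge1$ and a strict order $\succ_a$ on its neighbors, called its \emph{list}. The many-to-one model is the case where $q_s=1$ for all $s\in S$; we never need this restriction. For $M\subseteq E$, let $M(a)$ be the set of neighbors of $a$ in $M$. We call $M$ a \emph{matching} if $|M(a)|\le q_a$ for all $a$, and we call $a$ \emph{full} if $|M(a)|=q_a$.

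\begin{definition}[Stability]
Under a matching $M$, an agent $a$ \emph{wants} a neighbor $b\notin M(a)$ if $a$ is not full or prefers $b$ to some member of $M(a)$. The matching is \emph{stable} if no two agents want each other. The \emph{stable sets} of an agent $a$ are the sets $M(a)$ with $M$ stable.
\end{definition}

Each institution $i$ has an arbitrary real-valued cost function $g_i$ on sets of its neighbors. We seek a stable matching minimizing
\[
g(M)=\sum_{i\in I}g_i(M(i)).
\]
Let $T_g$ bound the time to evaluate one $g_i$ on one stable set of $i$. Arithmetic operations and comparisons take unit time. For edge weights $\w$, we write $\w(M)=\sum_{e\in M}\w(e)$.

For additive objectives we use the following subroutine. We quote it in the form, and with the cost model, in which \citet{CS26} use it, and we do not reprove it.

\begin{theorem}[\citealp{EMMM12}]\label{thm:mw}
Given a many-to-many market with edge weights, a minimum-weight stable matching can be found in $O(n^3\log^2n)$ time.
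\end{theorem}

\subsection{Offers and Deferred Acceptance}

Institutions always make \emph{offers} in the order of their lists. A student $s$ \emph{holds} the $q_s$ best offers she has received, or all of them if there are fewer, and \emph{rejects} the rest. Further offers therefore never undo a rejection. Let $H\subseteq E$ be the set of held offers. An institution $j$ is \emph{active} if $|H(j)|<q_j$ and $j$ has not exhausted its list. DA lets active institutions make offers, one at a time, until none is active. The usual argument shows that the result is stable.

\begin{lemma}[\citealp{GS62}]\label{lem:gs}
If the set $H$ of held offers is a matching and no institution is active, then $H$ is stable.
\end{lemma}
\begin{proof}
If an institution $j$ wants $s$, then $j$ has exhausted its list or has made an offer to someone below $s$. Either way it has made an offer to $s$. As $s$ rejected it, she holds $q_s$ better offers and does not want $j$.
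\end{proof}

\section{The General Algorithm}\label{sec:main}

\subsection{The Algorithm}\label{sec:alg}

Steps 1 and 2 are carried out separately for each institution $i$. Let $s_1\succ_i\dots\succ_i s_d$ be its list.

\paragraph{Step 1: Sweep the List of $i$.}
Start with no offers, and perform the following in rounds $t=0,1,\dots,d$.
\begin{enumerate}
\item If $t\ge1$, institution $i$ makes an offer to $s_t$, regardless of its capacity.
\item While some institution $j\ne i$ is active, it makes its next offer.
\end{enumerate}
Let $H_t$ be the set of held offers at the end of round $t$, and let $A_t=H_t(i)\subseteq\{s_1,\dots,s_t\}$. Only $i$ can exceed its capacity during this \emph{sweep}.

\paragraph{Step 2: Define the Weights.}
Call $A_t$ \emph{admissible} if $|A_t|=q_i$, or if $|A_t|<q_i$ and $A_t=A_d$. Put $\gamma_t=g_i(A_t)$ if $A_t$ is admissible, and $\gamma_t=0$ otherwise. (This distinction only serves to avoid evaluating $g_i$ outside the stable sets.) For $t=1,\dots,d$ in turn, set
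\begin{equation}\label{eq:w}
\w(s_t,i)=\gamma_t-\gamma_0-\sum_{s\in A_t\setminus\{s_t\}}\w(s,i).
\end{equation}

\paragraph{Step 3: Optimize.}
Return a stable matching of minimum $\w$-weight.

\subsection{Correctness of the Algorithm}\label{sec:correct}

\begin{lemma}\label{lem:key}
Let $M$ be a stable matching and let $0\le t\le d$. Suppose that $M(i)\subseteq\{s_1,\dots,s_t\}$ and that none of $s_1,\dots,s_t$ wants $i$ under $M$. Then no edge of $M$ is rejected in rounds $0,\dots,t$ of the sweep, and $A_t=M(i)$.
\end{lemma}
\begin{proof}
Call an offer from $j$ to $s$ \emph{tempting} if $s$ wants $j$ under $M$. As long as no tempting offer has been made, no edge $(s,j)\in M$ is rejected. Indeed, every offer that $s$ has received and prefers to $j$ then comes from $M(s)\setminus\{j\}$, so there are fewer than $q_s$ of them.

Suppose that a tempting offer is made in rounds $0,\dots,t$, and let the first one go from $j$ to $s$. By hypothesis $j\neq i$. By stability $j$ does not want $s$, so $M(j)$ consists of $q_j$ students ranked above $s$. They have all received an offer from $j$ already, and none of them has rejected it. Hence $j$ was not active, a contradiction. So in these rounds no offer is tempting and no edge of $M$ is rejected.

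Now we count. Each student $s$ is either full in $M$ or has received offers only from $M(s)$, since any other offer would be tempting. Thus $|H_t|\le|M|$. On the other side, an institution $j$ that has made offers to all of $M(j)$ satisfies $H_t(j)\supseteq M(j)$, and $i$ is such an institution. Any remaining institution $j$ is inactive without having exhausted its list, so $|H_t(j)|\ge q_j\ge|M(j)|$. Therefore $|H_t(j)|\ge|M(j)|$ for every $j\in I$, and $|H_t|\le|M|$ forces equality throughout. In particular, $H_t(i)=M(i)$.
\end{proof}

\begin{corollary}\label{cor:sets}
Let $M$ be stable, and let $t$ be the rank of the worst student of $M(i)$ on the list of $i$, with $t=0$ if $M(i)=\emptyset$. Then $M(i)=A_t$. If $i$ is not full, then also $M(i)=A_d$. Moreover, the stable sets of $i$ are exactly the admissible sets.
\end{corollary}
\begin{proof}
Institution $i$ wants every student in $\{s_1,\dots,s_t\}\setminus M(i)$, so none of them wants $i$ and Lemma~\ref{lem:key} applies. If $i$ is not full, the same holds with $d$ in place of $t$. Hence every stable set is admissible. Conversely, Lemma~\ref{lem:gs} shows that $H_u$ is stable whenever $|A_u|=q_i$, and that $H_d$ is stable if $|A_d|<q_i$.
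\end{proof}

We can now prove the main theorem of \citet{CS26}.

\begin{theorem}\label{thm:main}
For any market with strict preferences and any costs $g_i$, Steps 1 and 2 compute, in $O(n|E|+|E|T_g)$ time, edge weights $\w$ such that $g(M)-\w(M)$ is the same for all stable matchings $M$. Hence the stable matchings minimizing $g$ are exactly those of minimum $\w$-weight. With the subroutine of Theorem~\ref{thm:mw}, one of them is found in $O(n^2(n\log^2n+T_g))$ time.
\end{theorem}
\begin{proof}
Let $M$ be stable, fix $i$, and take $t$ as in Corollary~\ref{cor:sets}. Then $M(i)=A_t$ and $g_i(M(i))=\gamma_t$. We have
\[
\sum_{s\in M(i)}\w(s,i)=g_i(M(i))-\gamma_0 .
\]
For $t=0$ both sides vanish, and for $t\ge1$ this is \eqref{eq:w}, because $s_t\in A_t$. The number $\gamma_0$ depends only on $i$, so summing over $i$ shows that $g(M)-\w(M)$ is constant.

A sweep makes at most one offer per edge. It takes $O(|E|)$ time if we keep a queue of active institutions and, for each student who holds $q_s$ offers, a pointer to the worst one; this pointer only moves up her list. Recording $A_t$, testing admissibility and applying \eqref{eq:w} take $O(n+T_g)$ time per round, since admissible sets are stable sets. There are $|I|$ sweeps and $|E|+|I|\le2|E|$ rounds in total, which gives $O(n|E|+|E|T_g)$. Adding Step 3 and using $|E|\le n^2$ completes the proof.
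\end{proof}

\begin{remark}[Size of the weights]
If the costs of stable sets are integers of absolute value at most $G$, then the weights are integers of absolute value at most $2nG$. To see this, fix $t\ge1$ and let $u<t$ be the last round with $s_u\in A_u$, or $u=0$ if there is none. Rejections are final, so $A_t\setminus\{s_t\}\subseteq A_u$, and \eqref{eq:w} gives $\w(s_t,i)=\gamma_t-\gamma_u+\sum_{s\in A_u\setminus A_t}\w(s,i)$. By induction,
\[
\sum_{s\in A_t\cup\{s_t\}}|\w(s,i)|\le 2G+\sum_{s\in A_u}|\w(s,i)|\le 2Gt.
\]
\end{remark}

\subsection{Extension to Two-Sided Objectives}\label{sec:two}

Our model treats the two sides alike, so the two-sided theorem of \citet{CS26} follows at once.

\begin{theorem}\label{thm:two}
In a many-to-many market with strict preferences, let each student $s$ also have a cost function $h_s$, evaluated on her stable sets in time $T_h$. With the subroutine of Theorem~\ref{thm:mw}, a stable matching minimizing $\sum_{i\in I}g_i(M(i))+\sum_{s\in S}h_s(M(s))$ is found in $O(n^2(n\log^2n+T_g+T_h))$ time.
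\end{theorem}
\begin{proof}
Compute the weights of Theorem~\ref{thm:main} for the costs $g_i$. Exchange the two sides and compute them for the costs $h_s$. On stable matchings, the sum of the two weight functions differs from the objective by a constant.
\end{proof}

\subsection{A Direct Reduction to Minimum Cut}\label{sec:cut}

Theorem~\ref{thm:mw} is needed only for the stated running time. The sweeps contain enough information to describe all stable matchings.

Let $d_i$ be the length of the list of $i$, and mark the objects of its sweep with a superscript $i$. Let $p^i_t(j)$ be the number of offers that $j$ has made by the end of round $t$ of this sweep. Define
\[
R_i=\{\,t : |A^i_t|=q_i,\ \text{ or }\ t=d_i\text{ and }|A^i_t|<q_i\,\}.
\]
For $t\in R_i$, the set $H^i_t$ is a stable matching by Lemma~\ref{lem:gs}. Call a vector $(t_i)\in\prod_{i\in I}R_i$ \emph{consistent} if $t_j\ge p^i_{t_i}(j)$ for all $i,j\in I$.

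\begin{lemma}\label{lem:consistent}
A set $M\subseteq E$ is a stable matching if and only if there is a consistent vector $(t_i)$ with $M(i)=A^i_{t_i}$ for all $i\in I$.
\end{lemma}
\begin{proof}
Let $M$ be stable. Let $t_j$ be the rank of the worst student of $M(j)$ if $j$ is full, and let $t_j=d_j$ otherwise. By Corollary~\ref{cor:sets}, $M(j)=A^j_{t_j}$ and $t_j\in R_j$. By Lemma~\ref{lem:key}, no edge of $M$ is rejected in rounds $0,\dots,t_i$ of the sweep of $i$. During these rounds, an institution $j\ne i$ that is full in $M$ therefore stays inactive once it has made $t_j$ offers. The remaining inequalities are trivial, so the vector is consistent.

Conversely, take a consistent vector, let every $j$ make its first $t_j$ offers, and let $H$ be the set of held offers. Fix $i$. The matching $M'=H^i_{t_i}$ arises from a subset of these offers. Hence $|H|\ge|M'|$, and $H(j)\subseteq M'(j)$ whenever $j$ makes the same offers in both cases. In particular $H(i)\subseteq A^i_{t_i}$. As $i$ was arbitrary, $H$ is a matching. Every institution $j$ is full in $M'$ or has exhausted its list there, and in both cases $|H(j)|\le|M'(j)|$. Since $|H|\ge|M'|$, equality holds throughout, and so $H(i)=A^i_{t_i}$. This holds for every $i$, so no institution is active and $H$ is stable by Lemma~\ref{lem:gs}.
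\end{proof}

A set of nodes in a digraph is \emph{closed} if no arc leaves it. Given $N$ nodes with real costs, a cheapest closed set containing some prescribed nodes can be found by one minimum cut computation on $N+2$ nodes \citep{Pic76}, and hence in $O(N^3)$ time \citep{Kar74}.

\begin{theorem}\label{thm:cut}
For any market with strict preferences and any real costs $g_i$, the sweeps and one minimum cut computation find a stable matching minimizing $g$ in $O(|E|^3+|E|T_g)$ time.
\end{theorem}
\begin{proof}
DA produces a stable matching, so each $R_i$ is nonempty by Lemma~\ref{lem:consistent}. Take a node $(i,t)$ for every $i\in I$ and $t\in R_i$. There are at most $|E|$ nodes, as $0\notin R_i$. If $t=\min R_i$, prescribe the node and give it cost $g_i(A^i_t)$. Otherwise let $t'$ be the predecessor of $t$ in $R_i$, give the node cost $g_i(A^i_t)-g_i(A^i_{t'})$, and add an arc from it to $(i,t')$.

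For each $j\ne i$, also add an arc from $(i,t)$ to $(j,u)$, where $u=p^i_t(j)$. To see that $(j,u)$ is a node, consider the stable matching $H^i_t$. It gives $j$ a subset of its first $u$ students, and none of these $u$ students wants $j$, since each holds or has rejected its offer. Lemma~\ref{lem:key} yields $A^j_u=H^i_t(j)$, and so $u\in R_j$ because $j$ is inactive.

Since $p^i_t(j)$ is nondecreasing in $t$, the closed sets containing the prescribed nodes are exactly the sets $\{(i,t):t\in R_i,\ t\le t_i\}$ with $(t_i)$ consistent. The cost of such a set telescopes to $\sum_i g_i(A^i_{t_i})$. By Lemma~\ref{lem:consistent}, a cheapest one gives an optimal stable matching. Building the digraph takes $O(n|E|+|E|T_g)$ time, and $n\le2|E|$.
\end{proof}

\section{Conclusions}

Under strict preferences, an institution that ignores its capacity and makes its offers one at a time passes through all of its stable sets in a single run of Deferred Acceptance. This fact follows from the definition of stability by counting, and it is all the structure that the theorem of Cs\'aji and Sun requires beyond the additive case.

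\end{document}
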